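\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\signpow}[1]{\left\lceil #1 \right\rfloor}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\Vl}{V_\mathrm{l}}
\newcommand{\Vh}{V_\mathrm{h}}

\title{A Convexity Proof of Optimal Scaling for the Homogeneous $\Ltwo$-Gain Estimate of Second-Order Differentiators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous homogeneous differentiators of dimension two and degree $d\in(-1,1)$ are studied, with gains scaled by a parameter $L$. Vo\ss, Moreno and Reger bound the homogeneous $\Ltwo$-gain of the error dynamics from above, assuming that the gains satisfy a Lyapunov condition and that the storage function is a sufficiently large multiple of the Lyapunov function. Their main theorem states that some scaling minimizes this estimate globally. A short and self-contained proof is given under the same assumptions. The squared estimate is a maximum of affine functions of $L^2$, hence convex, and evaluation at a single state shows that it diverges for small and for large $L$. The proof also yields an explicit search interval. A separate argument shows that the optimal scaling is unique, which had been left open.
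\end{abstract}

\section{Introduction}

Tuning a differentiator is a compromise: large gains amplify measurement noise, whereas small gains track the signal poorly. This applies to the linear high-gain differentiator~\cite{Vasiljevic2008}, to Levant's discontinuous differentiator~\cite{Levant1998}, and to the homogeneous family that contains both~\cite{CruzZavala2016}.

The compromise is often measured by the worst-case error. For this criterion, Vasiljevic and Khalil~\cite{Vasiljevic2008} optimize a bound over the high-gain parameter, Seeber~\cite{Seeber2023} treats the super-twisting differentiator, and Seeber and Haimovich~\cite{Seeber2026} study optimal differentiators of arbitrary order. An energy-type criterion is the homogeneous $\Ltwo$-gain of Zhang, Moreno and Reger~\cite{Zhang2022}. Vo\ss, Moreno and Reger~\cite{Voss2023} estimate it for the continuous differentiator of dimension two with gains $k_i=\alpha_iL^i$. Their main result \cite[Thm.~2]{Voss2023} is that, under two assumptions on the gains and the storage function, the estimate $\hat\gamma(L)$ has a global minimizer.

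The only earlier proof known to us is the one in~\cite{Voss2023}. There, finiteness of the estimate comes from a domination lemma for homogeneous functions. Two auxiliary gain problems, one without disturbance and one without noise, are then rescaled to find how their values depend on $L$. Two further facts are needed to conclude and are left implicit: both auxiliary gains are nonzero, and $\hat\gamma$ is lower semicontinuous. Uniqueness and the absence of further local minima are explicitly left open.

Our goal is a simpler proof that is also complete. It rests on two observations. First, the dissipation inequality is affine in $L^2$, so $\hat\gamma^2$ is convex in $L^2$. Second, at the state $(1,1)$ the storage function can be held stationary by the noise alone or by the disturbance alone. It then drops out of the inequality, and an explicit lower bound on $\hat\gamma$ remains. No auxiliary gains, rescaled inputs or worst-case disturbance have to be determined. The idea of switching off one input at a time and the two resulting growth rates are due to~\cite{Voss2023}, and expressing the estimate as a maximal quotient goes back to~\cite{Zhang2022}. The proof uses no result of either paper.

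Section~\ref{sec:prelim} introduces the error dynamics, and Section~\ref{sec:problem} states the assumptions and defines the estimate. The whole existence proof is in Sections~\ref{sec:fixed} and~\ref{sec:min}. The rest of Section~\ref{sec:gain} adds uniqueness and an example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Second-Order Homogeneous Differentiator}
Fix $d\in(-1,1)$ and write $\signpow{x}^p=\mathrm{sign}(x)|x|^p$. The scaled error dynamics of the differentiator are~\cite{CruzZavala2016,Voss2023}
\begin{subequations}\label{eq:sys}
\begin{align}
\dot z_1&=-k_1\left(\signpow{z_1+\nu}^{\frac{1}{1-d}}-z_2\right),\\
\dot z_2&=\frac{1}{k_1}\left(\delta-k_2\signpow{z_1+\nu}^{\frac{1+d}{1-d}}\right),\label{eq:sys2}\\
y&=k_1z_2 .
\end{align}
\end{subequations}
The input $u=(\nu,\delta)$ consists of the noise $\nu$ and the disturbance $\delta$, which is the negative second derivative of the base signal. The output $y$ is the differentiation error. Below, $z$ and $u$ are points of $\R^2$, and a dot denotes the derivative along the vector field in~\eqref{eq:sys}.

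\subsection{Weighted Homogeneity}
A function of $(z,u)$ is \emph{homogeneous of degree} $m$ if, for every $\kappa>0$, the dilation
\begin{equation*}
(z_1,z_2,\nu,\delta)\mapsto(\kappa^{1-d}z_1,\ \kappa z_2,\ \kappa^{1-d}\nu,\ \kappa^{1+d}\delta)
\end{equation*}
multiplies it by $\kappa^m$. We use the homogeneous norms given by
\begin{equation*}
\|z\|^2=|z_1|^{\frac{2}{1-d}}+z_2^2,\qquad
\|u\|^2=|\nu|^{\frac{2}{1-d}}+|\delta|^{\frac{2}{1+d}} .
\end{equation*}
Both squares have degree two. Hence every $(z,u)\neq0$ can be dilated onto the compact sphere
$\mathcal S=\{\|z\|^2+\|u\|^2=1\}$.

\section{Problem Statement}\label{sec:problem}

Let $\alpha_1,\alpha_2>0$ be fixed and set
\begin{equation*}
k_1=\alpha_1L,\qquad k_2=\alpha_2L^2,\qquad L>0 .
\end{equation*}
The task is to minimize over $L$ the gain estimate that a prescribed storage function certifies.

\subsection{Lyapunov and Storage Functions}
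For fixed $\beta>0$, the Lyapunov function of Cruz-Zavala and Moreno~\cite{CruzZavala2016} is
\begin{equation*}
\Vl(z)=\frac{1-d}{2-d}|z_1|^{\frac{2-d}{1-d}}-z_1z_2+\frac{1+\beta}{2-d}|z_2|^{2-d}.
\end{equation*}
Its partial derivatives $V_i=\partial\Vl/\partial z_i$ are
\begin{equation}\label{eq:grad}
V_1=\signpow{z_1}^{\frac1{1-d}}-z_2,\quad
V_2=(1+\beta)\signpow{z_2}^{1-d}-z_1 .
\end{equation}
For $u=0$ we have $\dot V_\mathrm{l}=-Lw(z)$, where
\begin{equation*}
w(z)=\alpha_1V_1^2+\frac{\alpha_2}{\alpha_1}V_2\signpow{z_1}^{\frac{1+d}{1-d}}
\end{equation*}
has degree two. In the notation of~\cite{Voss2023}, $w=\alpha_1\mu-\frac{\alpha_2}{\alpha_1}\eta$. The two assumptions of that paper read as follows.

\begin{ass}[Stabilizing gains]\label{ass:gains}
$w(z)>0$ for all $z\neq0$.
\end{ass}

\begin{ass}[Storage function]\label{ass:SF}
$\Vh=\tilde aL\Vl$, with a constant
$\tilde a>\max_{\|z\|=1}\alpha_1^2z_2^2/w(z)$.
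\end{ass}

\subsection{The Gain Estimate}
Put $H_L(z,u)=\dot V_\mathrm{h}+y^2$.

\begin{definition}[Gain estimate~\cite{Voss2023}]\label{def:gain}
$\hat\gamma(L)$ is the infimum of all $\gamma\geq0$ that satisfy the dissipation inequality
\begin{equation}\label{eq:DI}
H_L(z,u)-\gamma^2\|u\|^2<0\qquad\forall\,(z,u)\neq0 .
\end{equation}
\end{definition}

This is the quantity $\hat\gamma(\Vh,L)$ of~\cite{Voss2023}, where the left-hand side of~\eqref{eq:DI} is $L^2\hat{\mathcal J}$. The formula in \cite[Prop.~1]{Voss2023} tests the same inequality by maximizing over $\delta$ first and then over a sphere. Since the inequality is strict, the smallest $\gamma$ in that formula is to be read as an infimum.

\section{Homogeneous $\Ltwo$-Gain Estimate of the Differentiator}\label{sec:gain}

We first write $\hat\gamma^2$ as a maximum for fixed $L$ and then read off its dependence on $L$.

\subsection{Estimation with Fixed Scaling}\label{sec:fixed}
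Insert~\eqref{eq:sys} into $\dot V_\mathrm{h}=\tilde aL(V_1\dot z_1+V_2\dot z_2)$ and let $c=\tilde a/\alpha_1$. This gives
\begin{equation}\label{eq:affine}
H_L(z,u)=L^2A(z,\nu)+c\,V_2(z)\,\delta ,
\end{equation}
with the $L$-independent coefficient
\begin{multline}\label{eq:A}
A(z,\nu)=\alpha_1^2z_2^2-\tilde a\alpha_1V_1\left(\signpow{z_1+\nu}^{\frac1{1-d}}-z_2\right)\\
-c\,\alpha_2V_2\signpow{z_1+\nu}^{\frac{1+d}{1-d}} .
\end{multline}
Thus $H_L$ is continuous and homogeneous of degree two. By homogeneity, Assumptions~\ref{ass:gains} and~\ref{ass:SF} give
\begin{equation}\label{eq:neg}
A(z,0)=\alpha_1^2z_2^2-\tilde aw(z)<0\qquad\forall z\neq0 .
\end{equation}

\begin{prop}[Quotient formula]\label{prop:max}
Under Assumptions~\ref{ass:gains} and~\ref{ass:SF}, for every $L>0$,
\begin{equation}\label{eq:max}
\hat\gamma(L)^2=\max_{z\in\R^2,\ u\neq0}\frac{L^2A(z,\nu)+c\,V_2(z)\,\delta}{\|u\|^2}.
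\end{equation}
\end{prop}

\begin{proof}
The set $\mathcal S\cap\{H_L\geq0\}$ is compact and contains the point $z=0$, $u=(0,1)$. By~\eqref{eq:neg}, it contains no point with $u=0$. The quotient therefore attains a maximum $Q\geq0$ on this set. As it has degree zero and is negative where $H_L<0$, this is its global maximum. By~\eqref{eq:neg} again, \eqref{eq:DI} is automatic for $u=0$. So~\eqref{eq:DI} holds if and only if $\gamma^2>Q$.
\end{proof}

The compactness step is the standard one behind domination lemmas such as that of~\cite{Andrieu2008}.

\subsection{Minimization of the Estimate}\label{sec:min}
The last assertion of the following theorem is \cite[Thm.~2]{Voss2023}.

\begin{thm}[Existence of an optimal scaling]\label{thm:main}
Let $d\in(-1,1)$ and let Assumptions~\ref{ass:gains} and~\ref{ass:SF} hold. Then $\hat\gamma^2$ is a finite convex function of $L^2$, and
\begin{equation}\label{eq:lower}
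\hat\gamma(L)\geq\alpha_1\max\left\{L,\ \alpha_2^{-\frac1{1+d}}L^{-\frac{1-d}{1+d}}\right\}.
\end{equation}
Consequently, some $L^*>0$ minimizes $\hat\gamma$ globally.
\end{thm}

\begin{proof}
By~\eqref{eq:max}, $\hat\gamma^2$ is a pointwise maximum of affine functions of $L^2$. It is thus finite and convex in $L^2$ on $(0,\infty)$, hence continuous.

Take $z=(1,1)$, so that $V_1=0$ and $y=k_1$. By~\eqref{eq:sys2}, each of the inputs
\begin{equation*}
u=(-1,0)\qquad\text{and}\qquad u=(0,k_2)
\end{equation*}
gives $\dot z_2=0$, hence $\dot V_\mathrm{h}=0$ and $H_L=k_1^2$. Their norms are $1$ and $k_2^{1/(1+d)}$. So~\eqref{eq:max} yields $\hat\gamma\geq k_1$ and $\hat\gamma\geq k_1k_2^{-1/(1+d)}$, which is~\eqref{eq:lower}.

Since $\frac{1-d}{1+d}>0$, the continuous function $\hat\gamma$ tends to infinity as $L\to0$ and as $L\to\infty$. It therefore attains its minimum.
\end{proof}

\begin{remark}[Locating the optimum]
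By convexity, every local minimizer is global. Moreover, if $\gamma_0\geq\hat\gamma(L_0)$ for any one scaling $L_0$, then~\eqref{eq:lower} confines every minimizer to
\begin{equation}\label{eq:interval}
\alpha_2^{-\frac1{1-d}}\left(\frac{\alpha_1}{\gamma_0}\right)^{\frac{1+d}{1-d}}\leq L^*\leq\frac{\gamma_0}{\alpha_1}.
\end{equation}
\end{remark}

\subsection{Uniqueness of the Optimal Scaling}
This subsection is not needed for existence. It settles the uniqueness question raised in \cite[Sec.~V-B]{Voss2023}. In view of convexity, only an interval of minimizers has to be excluded.

\begin{prop}[Uniqueness]\label{prop:unique}
Under the hypotheses of Theorem~\ref{thm:main}, $L^*$ is unique. The estimate $\hat\gamma$ decreases strictly on $(0,L^*]$ and increases strictly on $[L^*,\infty)$.
\end{prop}

\begin{proof}
Let $\gamma_*=\min\hat\gamma$, which is positive by~\eqref{eq:lower}, and suppose that there are two minimizers. By convexity, $\hat\gamma(\sqrt s)=\gamma_*$ for all $s$ in a nonempty open interval $I\subset(0,\infty)$. For these $s$, \eqref{eq:neg} and~\eqref{eq:max} give
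\begin{equation*}
J_s:=sA+c\,V_2\,\delta-\gamma_*^2\|u\|^2\leq0\quad\text{on }\R^4 .
\end{equation*}
Fix $s_0\in I$ and a maximizer $(z,\nu,\delta)$ of~\eqref{eq:max} for $L^2=s_0$. At this point, $J_s$ is affine in $s$, nonpositive on $I$ and zero at $s_0$, so it vanishes for all $s$. The point therefore maximizes $J_s$ for every $s\in I$, and
\begin{equation*}
A(z,\nu)=0,\qquad c\,V_2(z)\,\delta=\gamma_*^2\|u\|^2>0 .
\end{equation*}
In particular, $\delta\neq0$ and $z\neq0$. Then $\nu\neq0$ by~\eqref{eq:neg}.

If $z_1+\nu\neq0$, then $J_s$ is differentiable in $\nu$ at this point, and stationarity requires
\begin{equation*}
s\,\frac{\partial A}{\partial\nu}(z,\nu)=\frac{2\gamma_*^2}{1-d}\signpow{\nu}^{\frac{1+d}{1-d}}\neq0 .
\end{equation*}
This cannot hold for two values of $s$. Hence $z_1=-\nu\neq0$.

Now freeze $z_1,\nu,\delta$ and replace $z_2$ by a variable $\xi$. By~\eqref{eq:grad} and~\eqref{eq:A}, $J_s$ equals, up to an additive constant,
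\begin{equation}\label{eq:slice}
s\,(b_1\xi+b_2\xi^2)+b_3\signpow{\xi}^{1-d},
\end{equation}
where $b_2=\alpha_1^2-\tilde a\alpha_1$ and
\begin{equation*}
b_1=\tilde a\alpha_1\signpow{z_1}^{\frac1{1-d}}\neq0,\qquad b_3=c(1+\beta)\delta\neq0 .
\end{equation*}
For every $s\in I$, \eqref{eq:slice} is maximal at $\xi=z_2$. If $z_2\neq0$ or $d=0$, the last term has a nonzero derivative at $z_2$, so stationarity again holds for at most one $s$. If $z_2=0$ and $d\neq0$, the leading term of~\eqref{eq:slice} near zero is $sb_1\xi$ for $d<0$ and $b_3\signpow{\xi}^{1-d}$ for $d>0$. Both change sign, so $\xi=0$ is not a maximizer. Each case is contradictory, and $L^*$ is unique.

Finally, a convex function with a unique minimizer is strictly monotone on either side of it, and $L\mapsto L^2$ is strictly increasing.
\end{proof}

\subsection{Numerical Evaluation}
The example of \cite[Sec.~V-C]{Voss2023} has $d=-\frac12$, $\alpha_1=3$, $\alpha_2=\frac32\sqrt3$, $\beta=1$ and $\tilde a=16.72$. For these values, \eqref{eq:lower} becomes
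\begin{equation*}
\hat\gamma(L)\geq\max\left\{3L,\ \frac{4}{9L^3}\right\}.
\end{equation*}
The computation reported there, which we have not repeated, finds $\hat\gamma=3.990$ at $L=0.975$. Accepting this value, we may take $\gamma_0=4$ in~\eqref{eq:interval} and obtain
\begin{equation*}
0.48<9^{-1/3}\leq L^*\leq\tfrac43 .
\end{equation*}
By Proposition~\ref{prop:unique}, the local minimum sought numerically in~\cite{Voss2023} is the only one and hence global.

\section{Conclusions}\label{sec:concl}
For dimension two, $d\in(-1,1)$ and the assumptions of~\cite{Voss2023}, the existence of an optimal gain-scaling follows from the affine dependence of the dissipation inequality on $L^2$ and from its evaluation at one state. The optimum is unique, and one value of the estimate gives an explicit interval containing it. As in~\cite{Voss2023}, these statements concern the estimate certified by $\Vh$ and not the exact homogeneous $\Ltwo$-gain. The convexity refers to $L^2$ only, so computing $\hat\gamma(L)$ still requires a global maximization in~\eqref{eq:max}. Higher dimensions are not treated, since the identity~\eqref{eq:affine} relies on the two-dimensional structure.

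\begin{thebibliography}{9}

\bibitem{Vasiljevic2008}
L.~K. Vasiljevic and H.~K. Khalil, ``Error bounds in differentiation of noisy signals by high-gain observers,'' \emph{Systems \& Control Letters}, vol.~57, pp.~856--862, 2008.

\bibitem{Levant1998}
A.~Levant, ``Robust exact differentiation via sliding mode technique,'' \emph{Automatica}, vol.~34, pp.~379--384, 1998.

\bibitem{CruzZavala2016}
E.~Cruz-Zavala and J.~A. Moreno, ``Lyapunov functions for continuous and discontinuous differentiators,'' \emph{IFAC-PapersOnLine}, vol.~49, no.~18, pp.~660--665, 2016.

\bibitem{Seeber2023}
R.~Seeber, ``Worst-case error bounds for the super-twisting differentiator in presence of measurement noise,'' \emph{Automatica}, vol.~152, 2023.

\bibitem{Seeber2026}
R.~Seeber and H.~Haimovich, ``Deterministically optimal robust exact differentiators of arbitrary order,'' arXiv:2609.15564, 2026.

\bibitem{Zhang2022}
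D.~Zhang, J.~A. Moreno, and J.~Reger, ``Homogeneous $\mathcal L_p$-stability for homogeneous systems,'' \emph{IEEE Access}, vol.~10, pp.~81654--81683, 2022.

\bibitem{Voss2023}
B.~Vo\ss, J.~A. Moreno, and J.~Reger, ``Minimizing the homogeneous $\mathcal L_2$-gain of homogeneous differentiators,'' arXiv:2311.10519, 2023.

\bibitem{Andrieu2008}
V.~Andrieu, L.~Praly, and A.~Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM Journal on Control and Optimization}, vol.~47, pp.~1814--1850, 2008.

\end{thebibliography}
\end{document}
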